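\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Near time-optimal trajectories of parameter-independent complexity for linear systems with any number of oscillatory modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A drive is to be moved from rest to rest under limits on velocity, acceleration and jerk, leaving $m$ linear, undamped or underdamped modes exactly at rest. The number of switchings of the time-optimal motion cannot be bounded in terms of $m$. This changes as soon as a fraction $\eps$ of the time is given up. For all frequencies, dampings, limits and distances, a motion with at most $2m+20/\eps+25$ intervals of constant jerk meets every constraint exactly and takes at most $1+\eps$ times the minimum time. The coefficient of $m$ is optimal, and no smaller exponent of $1/\eps$ is valid for all $m$. If all modes lie below the Nyquist frequency, holding the jerk constant over controller cycles costs at most $2m+2$ cycles beyond rounding up, which is also optimal. Finally, if the position range is unrestricted, a motion with the same time guarantee and $O(m^2/\eps)$ intervals can be computed. The number of exact real operations is bounded by a polynomial in $m$ and $1/\eps$ that involves no parameter of the machine.
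\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
Planners for vibration-free motion rarely state how much faster the machine could have moved. The results below compare against all admissible motions. They allow the memory and the operation count of a planner to be fixed from the number of modes and the acceptable loss of time. The modal parameters are assumed to be known, and rounding errors are not analysed.
\end{abstract}

\begin{IEEEkeywords}
Motion planning, time-optimal control, vibration suppression, splines
\end{IEEEkeywords}

\section{Introduction}
A fast positioning axis excites the structure that carries it, and the next process step has to wait for the oscillation to cease. A planned motion should therefore end with the structure at rest, respect the limits of the drive and take as little time as possible. An industrial controller adds two demands: the motion must have a short description, and the effort of computing it must be known in advance. This paper determines how far these demands are compatible.

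\subsection{Related work}
Auer and Woittennek \cite{AW1} compute time-optimal transitions between acceleration levels, called jerk segments, for one damped mode by a line search of fixed length. In \cite{AW2} they assemble complete trajectories from such segments. The result is fast, but not time-optimal. In \cite{AW1} they conjecture that one section of negative jerk always suffices and loses little time. They leave several modes, and a limit on the acceleration inside a segment, to future work.

The obstacle is that Feldbaum's bound on the number of switchings \cite{Feld} requires real poles. For dominant complex poles the number typically grows with the horizon \cite{DOM}. Keppler \cite{Kep} has solved the problem analytically for a double integrator with one undamped mode and an input bound only. With state constraints, even a chain of four integrators can require infinitely many switchings \cite{Chat}.

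Practical methods restrict the class of motions. Zero-vibration (ZV) shapers \cite{SS} and zero placement \cite{TS} filter a given command. Chains of FIR filters are optimised within their own family \cite{BM}. Splines with prescribed knots lead to finite optimisation problems \cite{Dem,VL}. We are not aware of a parameter-independent bound on the number of knots needed to approach the unrestricted optimum. For the heat equation, the time lost by sampling is estimated in \cite{WYZ}.

The tools used below are classical. They are Schoenberg's variation diminishing spline approximation \cite{dB}, exponential B-splines \cite{UB}, and Carath\'eodory's theorem, which is used in a similar way to count impulses in \cite{Neu}. Enforcing limits through B-spline coefficients is taken from the approach described in \cite{VL}.

\subsection{Contribution of this paper}
Let $T^*$ be the minimum time over all motions that obey the limits and leave $m$ linear oscillatory modes at rest.
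\begin{itemize}
\item The time $(1+\eps)T^*$ is always reached with $2m+O(1/\eps)$ polynomial pieces (Theorem~\ref{th:main}).
\item Jerk segments, with or without overshoot, need only $O(m+1/\eps)$ pieces even if $\eps$ refers to the excess of $T^*$ over the plain ramp. For complete trajectories, $O(m+\eps^{-3})$ pieces give the analogous guarantee (Theorem~\ref{th:long}).
\item The coefficient $2$ cannot be lowered. Neither can the exponent of $1/\eps$, even if the constants may depend on $m$ (Theorem~\ref{th:low}).
\item Below the Nyquist frequency, the worst-case price of sampling is exactly $n-1$ cycles beyond rounding up, where $n$ is the order of the system (Theorem~\ref{th:grid}).
\item Without a restriction of the position range, the time $(1+\eps)T^*$ is reached by an algorithm with a parameter-independent, polynomial bound on the number of real operations (Theorem~\ref{th:alg}).
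\end{itemize}
The existence claim of the conjecture in \cite{AW1} is proved as well.

\subsection{Organisation of paper}
Section~\ref{sec:model} states the problem. The upper bounds are derived in Section~\ref{sec:method}, the lower bounds in Section~\ref{sec:low} and the algorithm in Section~\ref{sec:alg}. Each theorem stands at the end of the derivation that proves it. A comparison, a discussion and an outlook follow. The appendices contain a distance estimate and the treatment of the conjecture.

\section{Model and mathematical background}\label{sec:model}
The slider position $z$ drives $m\ge1$ modes
\begin{equation}\label{eq:modes}
\ddot x_k+2\delta_k\dot x_k+|s_k|^2x_k=-\mu_k\ddot z,\qquad s_k=\delta_k+\ii\omega_k,
\end{equation}
with $\delta_k\ge0$, $\omega_k>0$, $\mu_k\neq0$ and distinct $s_k$. The model of \cite{AW1} is the case $m=1$. The variable $\xi_k=\dot x_k+\bar s_kx_k$ obeys $\dot\xi_k+s_k\xi_k=-\mu_k\ddot z$. Hence a rest-to-rest move leaves mode $k$ at rest exactly if $\int e^{s_kt}\dot z\,dt=0$. Differentiating \eqref{eq:modes} shows likewise that a jerk segment ends in an equilibrium exactly if $\int e^{s_kt}z^{(3)}dt=0$.

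Both tasks are instances of one problem. Its data are the modes, an order $r\ge1$, a distance $D>0$, finite limits $M_1,\dots,M_r>0$ and a closed interval $I\supset[0,D]$, possibly $I=\R$. A \emph{profile} of duration $T$ is a function $y\in C^{r-1}(\R)$ with Lipschitz continuous $y^{(r-1)}$ such that
\begin{gather}
y(t)=0\ \ (t\le0),\qquad y(t)=D\ \ (t\ge T),\\
y\in I,\qquad |y^{(p)}|\le M_p\ \text{ a.e.}\quad(1\le p\le r).\label{eq:lim}
\end{gather}
A \emph{motion} is a profile that also satisfies
\begin{equation}\label{eq:R}
R_k(y):=\int e^{s_kt}\dot y(t)\,dt=0\qquad(1\le k\le m).
\end{equation}
It has $N$ \emph{pieces} if $[0,T]$ splits into $N$ intervals on which $y^{(r)}$ is constant. The least duration of a motion is $T^*$. Throughout, $n=2m+r$ and $0<\eps\le1$.

A complete trajectory corresponds to $y=z$ and $r=3$. A jerk segment corresponds to $y=\ddot z$, $r=1$, $D=a_{\max}$ and $M_1=j_{\max}$. The choice $I=[0,a_{\max}]$ excludes the overshoot that appears as an edge case in \cite{AW1}.

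\textbf{Convolution:} If $\lambda$ is a probability measure on $[0,\tau]$ and $y$ is a profile of duration $T$, then $y*\lambda$ is a profile of duration $T+\tau$, and
\begin{equation}\label{eq:conv}
R_k(y*\lambda)=R_k(y)\int e^{s_kt}d\lambda(t).
\end{equation}
Thus convolution maps motions to motions. The ZV shaper of mode $k$ has weights in the ratio $1:e^{-\delta_k\pi/\omega_k}$ at $0$ and $\pi/\omega_k$, and makes the last factor vanish. Applying these shapers to a slow monotone profile shows that motions exist. The value $T^*$ is attained by the Arzel\`a--Ascoli theorem.

\textbf{Carath\'eodory's theorem:} The following form is used. Given a finite positive measure on a compact metric space and $J$ continuous real functions, some positive measure with at most $J$ atoms gives these functions the same integrals.

\textbf{B-splines:} For a step $h>0$, let $b_q$ be the $q$-fold convolution of $h^{-1}\mathbf 1_{[0,h)}$, and let $\nabla f(t)=f(t)-f(t-h)$. Then $b_q$ is a probability density on $[0,qh]$ and a spline of degree $q-1$. It satisfies \cite{dB}
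\begin{gather}
h\sum_{j\in\mathbb Z} b_q(t-jh)=1,\qquad \dot b_{q+1}=h^{-1}\nabla b_q,\label{eq:pu}\\
|b_q^{(p)}|\le2^ph^{-p-1}\qquad(0\le p<q).\label{eq:bder}
\end{gather}

\section{Method explained: mixing shifted grids}\label{sec:method}
Approximating a motion by a spline on a fixed grid can preserve the limits, but it destroys \eqref{eq:R}. The average over all shifts of the grid restores \eqref{eq:R}, but it has infinitely many knots. The idea is to keep finitely many shifts, chosen separately in each grid cell.

\subsection{Splines on a shifted grid}
For a profile $y$ of duration $T$ and $\theta\in[0,h]$, set
\begin{equation}
Q_\theta y(t)=h\sum_j y(\theta+jh)\,b_{r+1}(t-\theta-jh).
\end{equation}
This is a spline of degree $r$ and class $C^{r-1}$ with knots in $\theta+h\mathbb Z$. Summation by parts gives, for $0\le p\le r$,
\begin{equation}\label{eq:Qder}
(Q_\theta y)^{(p)}(t)=h\sum_j\frac{\nabla^py(\theta+jh)}{h^p}\,b_{r+1-p}(t-\theta-jh).
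\end{equation}
For $p\ge1$ one has $h^{-p}\nabla^py=y^{(p)}*b_p$. By \eqref{eq:pu}, each value of \eqref{eq:Qder} is therefore an average of values of $y^{(p)}$. Only samples from $[t-(r+1)h,t]$ enter $Q_\theta y(t)$. Hence $Q_\theta y$ is a profile of duration $T+(r+1)h$. Moreover,
\begin{equation}\label{eq:mean}
\frac1h\int_0^hQ_\theta y\,d\theta=y*b_{r+1}.
\end{equation}

\subsection{Choosing the shifts cell by cell}\label{sec:glue}
Let $y$ now be a motion. Consider the cells $C_l=[lh,(l+1)h]$ with
\[
0\le l<L:=\lceil T/h\rceil+r+1 .
\]
Call $C_l$ \emph{cruising} if $\dot y=M_1$ a.e.\ on $[(l-r-1)h,(l+1)h]$. B-splines reproduce affine functions, so on such a cell $Q_\theta y(t)=y(t-(r+1)h/2)$ for every $\theta$. Define $\tilde y$ there as this affine function.

Let $L'$ be the number of the other cells. On each of them put
\begin{equation}\label{eq:mix}
\tilde y(t)=\int_{[0,h]}Q_\theta y(t)\,d\lambda_l(\theta),\qquad t\in C_l,
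\end{equation}
with a positive measure $\lambda_l$. Extend $\tilde y$ by $0$ to the left and by $D$ to the right of $[0,Lh]$. Let $G\le\min(L-1,2L')$ be the number of interior grid points adjacent to a non-cruising cell. The following conditions are imposed:
\begin{enumerate}
\item Each $\lambda_l$ has mass one ($L'$ equations).
\item The derivatives of $\tilde y$ of orders $0,\dots,r-1$ are continuous at these grid points ($rG$ equations).
\item The cellwise integrals of $e^{s_kt}\dot{\tilde y}$ sum to zero for every $k$ ($2m$ real equations).
\end{enumerate}
By 1), $\tilde y$ is on each cell a convex combination of profiles. It therefore obeys \eqref{eq:lim}, joins the two constants with $r-1$ continuous derivatives, and equals $D$ after $T+(r+1)h$. By 2) it is a profile, and by 3) it is a motion.

The uniform measures $d\lambda_l=d\theta/h$ satisfy all conditions, by \eqref{eq:mean} and \eqref{eq:conv}. Regard the $\lambda_l$ as one measure on $L'$ disjoint copies of $[0,h]$. Each equation prescribes the integral of a continuous function on this space. Carath\'eodory's theorem thus yields a solution with at most $L'+rG+2m$ atoms \emph{in total}.

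An atom of $\lambda_l$ at $\theta$ contributes only the knot $lh+\theta$, because \eqref{eq:mix} is used on $C_l$ alone. Adding the $G$ grid points gives a motion of duration $T+(r+1)h$ with
\begin{equation}\label{eq:count}
N\le2m+1+L'+(r+1)\min(L-1,2L').
\end{equation}
In particular, $N\le2m+(r+2)L$. Choosing a time-optimal $y$ and $h=\eps T^*/(r+1)$ proves the main result.

\begin{theorem}\label{th:main}
For all data of Section~\ref{sec:model} there is a motion of duration at most $(1+\eps)T^*$ with at most
\[
2m+(r+2)\big(\lceil(r+1)/\eps\rceil+r+1\big)
\]
pieces. For $r=3$ this is at most $2m+20/\eps+25$.
\end{theorem}

\subsection{Long transitions and jerk segments}
Write $V=M_1$ and $T=T^*$. In a long transition most of $T$ is the unavoidable time $D/V$, and the loss should be compared with the remainder
\[
E=T^*-D/V .
\]
For a jerk segment, $E$ is precisely the price of removing the oscillation. If $E=0$, the optimal motion has one piece. Otherwise put $h=\eps E/(2r+1)$. If $T\le4E$, then $L=O(1/\eps)$, and \eqref{eq:count} already gives Theorem~\ref{th:long} below. Assume therefore $T>4E$. Implied constants depend only on $r$.

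\textbf{Velocity deficit:} Let $y$ be time-optimal and $w=V-\dot y\ge0$, so that $\int_0^Tw=VE$. Integrating the limits from rest gives
\[
VE\le y(2E)\le M_p(2E)^p/p!\le2M_pE^p .
\]
Since $h\le E$, it follows that
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\min_pM_ph^p}{(r+1)2^r}\quad\text{satisfies}\quad\frac{VE}{\kappa}=O(\eps^{-r}).
\end{equation}
Put $w_l=\int_{C_l}w$. Call $C_l$ \emph{quiet} if $C_l\subset[2E,T-2E]$ and $w_j\le\kappa$ whenever $|j-l|\le r$. At most $VE/\kappa$ cells inside $[0,T]$ have $w_j>\kappa$. Hence only $O(\eps^{-r})$ cells meeting $[0,T]$ fail to be quiet.

\textbf{Concentrating the deficit:} On each quiet cell with $w_l>0$, multiply $w$ by a factor $\alpha_l\in[0,\kappa/w_l]$. Call the resulting function $\tilde w$, and require
\[
\int(\tilde w-w)\,dt=0,\qquad\int e^{s_kt}(\tilde w-w)\,dt=0\quad(1\le k\le m).
\]
The admissible factors form a polytope containing $\alpha\equiv1$. At a vertex, at most $2m+1$ factors lie strictly between their bounds. At most $VE/\kappa$ equal the upper bound, as the total deficit is unchanged. For this choice, $\tilde w$ vanishes a.e.\ on all but $O(m+\eps^{-r})$ cells meeting $[0,T]$.

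\textbf{Restoring the limits:} Put $y_1(t)=\int_0^t(V-\tilde w)$ and $y_2=y_1*b_r$. Outside $[2E,T-2E]$ one has $y_1=y$. Inside,
\[
0\le Vt-VE\le y_1(t)\le Vt\le D .
\]
Thus $y_2$ takes values in $I$, moves from $0$ to $D$ in time $T+rh$, and satisfies \eqref{eq:R}.

If $[t-rh,t]$ meets no quiet cell, then $\dot y_2=\dot y*b_r$ near $t$, and the limits hold there. Otherwise this window is covered by $r+1$ cells, on each of which $\tilde w$ has integral at most $\kappa$. Then \eqref{eq:bder} and \eqref{eq:kappa} give
\[
|(\tilde w*b_r)^{(p-1)}(t)|\le(r+1)\kappa\,2^{p-1}h^{-p}\le M_p .
\]
Since $\dot y_2=V-\tilde w*b_r$ and $\tilde w\ge0$, the limits hold again. So $y_2$ is a motion.

A cell $C_l$ is cruising for $y_2$ if $\tilde w$ vanishes on $C_{l-2r-1},\dots,C_l$. Hence $L'=O(m+\eps^{-r})$. Applying \eqref{eq:count} to $y_2$ gives the duration $T+(2r+1)h$ and the following result.

\begin{theorem}\label{th:long}
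There is a constant $C_r$, depending only on $r$, such that for all data of Section~\ref{sec:model} some motion with at most $C_r(m+\eps^{-r})$ pieces has duration at most
\[
T^*+\eps\,(T^*-D/M_1).
\]
\end{theorem}

\section{Lower bounds on the number of pieces}\label{sec:low}
In this section $I=\R$.

\subsection{Dependence on the number of modes}
By Appendix~\ref{app:dist}, $T^*\to0$ as $D\to0$. For small $D$, every motion with $T\le2T^*$ therefore has $T<\pi/\max_k\omega_k$. Integration by parts shows that $y^{(r)}\ne0$ is orthogonal to the polynomials of degree below $r-1$ and to the real and imaginary parts of all $e^{s_kt}$.

These $n-1$ functions form a Chebyshev system on $[0,T]$. Indeed, each operator $(d/dt-\delta_k)^2+\omega_k^2$ has a positive solution there. It thus factors into real operators of first order, and Rolle's theorem applies. A nonzero function orthogonal to a Chebyshev system of dimension $n-1$ changes sign at least $n-1$ times \cite{KS}. Hence $N\ge n$.

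\subsection{Dependence on the accuracy}
The example uses two groups of undamped modes. The slow group forces the velocity to stay near its limit outside a short window. The fast group can then be cancelled only by many oscillations inside that window.

Fix an integer $d\ge2$, put $M_1=1$, and let $\ell>0$ be small. Positive constants $c,C$ depend only on $d$ and $r$. Time is shifted so that all intervals are centred at zero. The $3d-1$ frequencies are
\[
1,3,\dots,2d-1\quad\text{and}\quad\Omega-d+1,\Omega-d+2,\dots,\Omega+d-1 .
\]
With a constant $C_0\ge1$ fixed below, $\Omega$ is chosen such that
\begin{equation}\label{eq:Om}
C_0\ell^{1-2d}\le\Omega\le2C_0\ell^{1-2d},\qquad|\sin\Omega(\pi-\ell)|=1 .
\end{equation}

\textbf{A fast motion:} Let $u_0$ be the indicator of $\ell\le|t|\le\pi-\ell$. It consists of two equal pulses a distance $\pi$ apart, so it cancels all slow modes. For a fast frequency $\nu$ one has $|\int u_0\cos\nu t|\le4/\nu$. Take a smooth even $\phi$ supported in $[-1,1]$ with $\int\phi=1$, and set
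\[
f_\nu=\prod_{\omega\ne\nu}\frac{d^2/dt^2+\omega^2}{\omega^2-\nu^2}\,\big[\phi(t/\ell)\cos\nu t\big],
\]
where $\omega$ runs through all other frequencies of both groups. Integration by parts gives $\int f_\nu\cos\omega t=0$ for these $\omega$. Because $\nu\ell\to\infty$ as $\ell\to0$, it also gives
\[
\int f_\nu\cos\nu t\,dt=\int\phi(t/\ell)\cos^2\nu t\,dt\ge\ell/3 .
\]
Each factor maps $e^{\ii\nu t}\psi(t/\ell)$ to a function of the same form, with $\psi$ replaced by
\[
\psi+\frac{2\ii\nu\ell^{-1}\psi'+\ell^{-2}\psi''}{\omega^2-\nu^2}.
\]
The coefficients are $O(1)$ for slow $\omega$. They are $O(1/\ell)$ for the $2d-2$ fast ones, where $|\omega^2-\nu^2|\ge\nu$. Hence $|f_\nu|\le C\ell^{2-2d}$, with $C$ independent of $C_0$.

Consequently some linear combination $f$ of the $f_\nu$, with $|f|\le C\ell^{1-2d}/\Omega$, makes $u_*=u_0+f$ orthogonal to the cosines of all frequencies. The sine moments vanish because $u_*$ is even. Fix $C_0$ so large that $|f|\le1$. As $f$ is supported in $[-\ell,\ell]$, this gives $|u_*|\le1$.

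Put $D=\int u_*>0$ and $\eta=\ell^{2d+1}$. With $h=\eta/r$, the function $u_**b_r$ is the velocity of a motion once $M_2,\dots,M_r$ are chosen large enough. Therefore
\[
T^*\le2\pi-2\ell+\eta\le2\pi .
\]

\textbf{Effect of the slow modes:} Let $\eps=\eta/(2\pi)$, and let $u$ be the velocity of any motion with $N$ pieces and duration at most $(1+\eps)T^*$. After a shift, $u$ is supported in $[-\tau,\tau]$ with $\tau=\pi-\ell+\eta$. Define
\[
W(t)=2\int_0^t\sin^{2d-1}\!x\,dx\Big/\int_0^\pi\sin^{2d-1}\!x\,dx .
\]
Then $1-W$ is a combination of the slow cosines, and $ct^{2d}\le W(t)\le Ct^{2d}$ on $[-\pi,\pi]$. It follows that $\int uW=D=\int u_*W$, and so
\begin{equation}\label{eq:budget}
\int_{-\tau}^\tau(1-u)W=\int_{-\tau}^\tau(1-u_*)W\le4\eta+2\!\int_{-\ell}^\ell\! W\le C\eta .
\end{equation}
The integrand on the left is nonnegative.

\textbf{Effect of the fast modes:} The function
\[
g(t)=\sin^{2d-2}(t/2)\cos\Omega t
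\]
is a combination of the fast cosines, so $\int ug=0$. Two integrations by parts give
\[
\int_{-\tau}^\tau(1-u)g=\frac2\Omega\sin^{2d-2}(\tau/2)\sin\Omega\tau+O(\Omega^{-2}).
\]
By \eqref{eq:Om} and $\Omega\eta=O(\ell^2)$, this has modulus at least $1/\Omega$ for small $\ell$.

For $A\ell\le|t|\le\tau$ one has $|g|\le CW/(A\ell)^2$. By \eqref{eq:budget}, this region contributes at most $C\ell^{2d-1}/A^2$, which is below $1/(2\Omega)$ for a large constant $A$. Fix such an $A$. On $[-A\ell,A\ell]$, integration by parts bounds the primitive $\int_0^tg$ by $C\ell^{2d-2}/\Omega$. A further integration by parts yields
\[
\frac1{2\Omega}\le\Big|\int_{-A\ell}^{A\ell}(1-u)g\Big|\le\frac{C\ell^{2d-2}}{\Omega}\,(4+\operatorname{Var}u).
\]
The function $u$ is bounded by one and consists of $N$ polynomials of degree below $r$. Its total variation is thus at most $2rN+2$. Hence $N\ge c\ell^{2-2d}$, and $\ell^{2d+1}=2\pi\eps$ gives the second part of the following result.

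\begin{theorem}\label{th:low}
Let $r\ge1$ and $I=\R$.

(a) For any modes and limits, and all sufficiently small $D$, every motion of duration at most $2T^*$ needs at least $2m+r$ pieces.

(b) For each $d\ge2$ there is $c=c(d,r)>0$ with the following property. For every sufficiently small $\eps$ there are data with $m=3d-1$ undamped modes for which every motion of duration at most $(1+\eps)T^*$ needs at least
\[
c\,\eps^{-1+3/(2d+1)}
\]
pieces.
\end{theorem}

Thus no bound $C(m)\,\eps^{-a}$ with a fixed $a<1$ can replace the one in Theorem~\ref{th:main}, however fast $C(m)$ grows. The same holds for Theorem~\ref{th:long}, whose exponent is therefore optimal for jerk segments.

\section{Algorithm to calculate the trajectories}\label{sec:alg}
The construction of Section~\ref{sec:method} starts from the unknown optimal motion. For computation, a finite-dimensional family is needed that is known beforehand to contain a good motion.

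\subsection{Exact cancellation on the controller grid}\label{sec:grid}
Assume $\omega_kh<\pi$ for all $k$. The exponential B-spline
\[
\beta_k(t)=c_ke^{-\delta_kt}\sin\!\big(\omega_k\min(t,2h-t)\big),\qquad0\le t\le2h,
\]
extended by zero, is then a probability density for a suitable $c_k>0$. For $0\le t\le h$,
\[
e^{\ii\omega t}\sin\omega t+e^{\ii\omega(t+h)}\sin\omega(h-t)=\frac{e^{2\ii\omega h}-1}{2\ii}.
\]
Hence $\sum_j\beta_k(t+jh)e^{s_k(t+jh)}$ is a constant $\gamma_k$. For every compactly supported integrable $g$, this implies
\begin{equation}\label{eq:alias}
\sum_j(g*\beta_k)(jh)\,e^{s_kjh}=\gamma_k\int g(t)e^{s_kt}dt .
\end{equation}

Let $y$ be a motion of duration at most $Kh$, with $K$ an integer, and put $\bar y=y*\beta_1*\dots*\beta_m$. Define $v_j=h^{-1}\nabla\bar y((j+1)h)$. These numbers vanish unless $0\le j<K+2m$. As in \eqref{eq:Qder}, their backward differences satisfy
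\begin{equation}\label{eq:LP}
|\nabla^{p-1}v_j|\le M_ph^{p-1}\qquad(j\in\mathbb Z,\ 1\le p\le r),
\end{equation}
and $h\sum_jv_j=D$. Furthermore, $h^{-1}\nabla\bar y=g*\beta_k$, where $g$ is the convolution of $\dot y$ with $b_1$ and the other $\beta_l$. By \eqref{eq:R} and \eqref{eq:alias},
\begin{equation}\label{eq:zeros}
\sum_jv_je^{s_kjh}=0\qquad(1\le k\le m).
\end{equation}
The function $\hat y(t)=Q_0\bar y(t+h)$ obeys \eqref{eq:lim} and has the velocity
\begin{equation}\label{eq:vel}
\dot{\hat y}(t)=h\sum_jv_j\,b_r(t-jh).
\end{equation}
By \eqref{eq:zeros} it is a motion, of duration $(K+n-1)h$.

Conversely, let the $r$-th derivative of a motion $y$ equal $u_j$ on $[jh,(j+1)h)$, and put $U(x)=\sum_ju_jx^j$. Then
\[
U(e^{sh})\,\frac{e^{sh}-1}{s}=(-s)^{r-1}\int e^{st}\dot y\,dt .
\]
The nonzero polynomial $U$ has a zero of order $r-1$ at $1$. It also vanishes at the $2m$ distinct non-real points $e^{s_kh}$, $e^{\bar s_kh}$. Its degree is therefore at least $n-1$.

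\begin{theorem}\label{th:grid}
If $\omega_kh<\pi$ for all $k$, there is a motion whose $r$-th derivative is constant on every cycle $[jh,(j+1)h)$ and which lasts at most
\[
\lceil T^*/h\rceil+n-1
\]
cycles. Every motion of this kind lasts at least $n$ cycles. The bound is thus attained whenever $T^*\le h$, which holds for $I=\R$ and small $D$.
\end{theorem}

For the laboratory model of \cite{AW1}, with $n=5$ and $h=0.4$\,ms, the loss beyond rounding up is at most $1.6$\,ms for every distance.

\subsection{Testing a trial duration}
From now on $I=\R$ and $r$ is fixed. Let $\Delta(T)$ be the largest distance that a motion of duration $T$ can cover. It is nondecreasing in $T$. Put
\begin{gather*}
\Phi(T)=\min_p(M_pT^p)\prod_k\min(1,|s_k|T)^2,\\
\Lambda=(2n+1)^n,\qquad\eps_1=\eps/7,\qquad\gamma=\eps_1^n/(4\Lambda).
\end{gather*}
Appendix~\ref{app:dist} shows that
\begin{gather}
\Phi(T)/\Lambda\le\Delta(T)\le\Phi(T),\label{eq:dist}\\
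\Delta((1+\eps_1)T)\ge(1+2\gamma)\Delta(T).\label{eq:grow}
\end{gather}

\textbf{Linear program:} For a trial value $T$, set $K=\lceil(n+m)/\eps_1\rceil$ and $h=T/K$. Call mode $k$ \emph{resolved} if $\omega_kh<\pi$. Parametrise $v$ by $f\in\R^K$ through
\[
\sum_jv_jx^j=\sum_{j=0}^{K-1}f_jx^j\prod_{k\text{ resolved}}(1-e^{-s_kh}x)(1-e^{-\bar s_kh}x).
\]
This enforces \eqref{eq:zeros} exactly for the resolved modes. Maximise $h\sum_jv_j$ subject to \eqref{eq:LP}. Section~\ref{sec:grid}, applied to the resolved modes alone, shows that the maximum $B$ is at least $\Delta(T)$.

\textbf{Conditioning:} Let $\sigma=\min_pM_ph^{p-1}$. The generating polynomial of $\nabla^{p-1}v$ arises from that of $f$ by multiplication with at most $n-1$ factors $1-ax$, where $|a|\le1$. Each multiplication at most doubles the largest modulus of a coefficient. Each division enlarges the largest modulus among the first $K$ coefficients by at most the factor $K$. The feasible set therefore contains the Euclidean ball of radius $2^{-n}\sigma$ about the origin and lies in the ball of radius $K^n\sigma$. The ratio $\rho=(2K)^n$ involves no parameter of the machine.

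Consider a convex set in $\R^K$ lying between two balls with radius ratio $\rho$, and a linear objective with values in $[-B,B]$ on it. After $t\ge2K^2\ln\rho$ steps, the ellipsoid method returns a feasible point whose value is within $2B\rho\,e^{-t/(2K^2)}$ of the optimum \cite[Thm.~2.4]{Bub}. This applies here, since the feasible set is symmetric about the origin. Thus
\[
\lceil2K^2\ln(2\rho/\gamma)\rceil=O\big(K^2n\log(n/\eps)\big)
\]
steps, of $O(K^2)$ operations each, give a feasible $v$ of value at least $(1-\gamma)\Delta(T)$.

The trial \emph{succeeds} if this value is at least $D$. By \eqref{eq:grow} and $(1-\gamma)(1+2\gamma)\ge1$, every trial with $T\ge(1+\eps_1)T^*$ succeeds.

\textbf{Unresolved modes:} After a success, scale $v$ down to the distance $D$ and form \eqref{eq:vel}. Convolve the ZV shapers of the unresolved modes with each other, one at a time. After each step, reduce the result to at most $2m+1$ atoms, keeping its mass and the zeros obtained so far. To do so, move the weights along a null vector of these linear conditions until one weight vanishes, and repeat. This takes $O(m^5)$ operations in total.

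The final shaper has length at most $mh$, since $\pi/\omega_k\le h$ for unresolved modes. By \eqref{eq:conv} it turns \eqref{eq:vel} into a motion with $O(mK)$ pieces and duration at most $T+(n+m)h\le(1+\eps_1)T$.

\subsection{Line search}
After sorting the $|s_k|$, the function $\Phi$ is a minimum of $r(m+1)$ monomials. The solution $T_0$ of $\Phi(T_0)=D$ is therefore explicit. From \eqref{eq:dist} and $\Phi(\Lambda T_0)\ge\Lambda D$ one obtains $T_0\le T^*\le\Lambda T_0$. The algorithm is:
\begin{enumerate}
\item Set $T_-=T_0$ and $T_+=2\Lambda T_0$.
\item Repeat $\lceil\log_2(\ln(2\Lambda)/\ln(1+\eps_1))\rceil$ times: test $T=\sqrt{T_-T_+}$, and set $T_+=T$ on success and $T_-=T$ otherwise.
\item Return the motion obtained from the trial $T_+$.
\end{enumerate}
At all times the trial $T_+$ succeeds and $T_-\le(1+\eps_1)T^*$. No monotonicity of the test is needed for this. At the end $T_+\le(1+\eps_1)T_-$, so the returned duration is at most $(1+\eps_1)^3T^*\le(1+\eps)T^*$. The number of trials is $O(\log(n/\eps))$.

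\begin{theorem}\label{th:alg}
Let $I=\R$. A motion of duration at most $(1+\eps)T^*$ with $O(m^2/\eps)$ pieces can be computed with
\[
O\big(m^5\eps^{-4}\log^2(2m/\eps)\big)
\]
exact arithmetic operations, comparisons and evaluations of elementary functions. The implied constants depend only on $r$, and not on the frequencies, dampings, limits or distance.
\end{theorem}

\section{Comparison to other approaches}
Positive shapers and smoothing filters, applied to a monotone command, produce $\dot y\ge0$. Such a motion lasts at least $\pi/\min_k\omega_k$. Otherwise, for the slowest mode, $e^{-\ii\omega_kT/2}R_k(y)$ would have positive real part. For $I=\R$, however, $T^*\to0$ as $D\to0$. These methods are therefore not within any constant factor of the optimum, although they are much simpler to implement.

For one mode and a single jerk segment with unrestricted acceleration, the line search of \cite{AW1} is far cheaper than the algorithm above. Theorem~\ref{th:alg} obtains its central feature, a predictable operation count, for complete trajectories and any number of modes, together with a bound on the lost time.

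\section{Discussion}
\subsection{Applicability to other systems}
The proofs of Theorems~\ref{th:main} and~\ref{th:long} use only that \eqref{eq:R} consists of $2m$ real moment conditions which are preserved by convolution. They remain valid if robustness conditions $\int t^le^{s_kt}\dot y\,dt=0$, $0\le l<l_k$, are imposed and $m$ is replaced by $\sum_kl_k$. All five theorems also cover limits on snap and higher derivatives.

\subsection{Limitations of the approach}
Theorems~\ref{th:main} and~\ref{th:long} assert existence. The algorithm has a weaker bound on the number of pieces, does not handle $I\ne\R$, and is analysed in exact arithmetic. The ellipsoid method was chosen for its simple worst-case bound, and no experiments are reported. The jerk of the constructed motions is piecewise constant, but in general not bang-bang.

\section{Conclusion and outlook}
The complexity of a near time-optimal, oscillation-free motion is bounded in terms of the order of the limits, the number of modes and the accepted loss alone. The contributions of the modes and of the accuracy add, and both are necessary.

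Three questions remain. The best exponent of $1/\eps$ for a fixed small $m$ is not determined. Neither is the best exponent in Theorem~\ref{th:long} for $r\ge2$. Finally, it is open whether the piece count of Theorem~\ref{th:main} can be reached by an algorithm with a parameter-independent polynomial operation count.

\appendices
\section{Distance covered in a given time}\label{app:dist}
Here $I=\R$.

\textbf{Upper bound in \eqref{eq:dist}:} The velocity $v$ of a motion satisfies $\|v\|_1\le M_pT^p$ for all $p$. Let $s$ be one of the $2m$ distinct numbers $s_k,\bar s_k$, and put
\[
f(t)=\int_0^te^{-s(t-x)}v(x)\,dx .
\]
Since $\int e^{st}v=0$, the function $f$ is supported in $[0,T]$. Since $\operatorname{Re}s\ge0$, it has $\|f\|_1\le T\|v\|_1$. From $v=\dot f+sf$ one obtains $\int e^{s't}v=(s-s')\int e^{s't}f$ for every $s'$. Thus $f$ inherits the remaining conditions, and $\int v=s\int f$. Repeating this step for all $s$ with $|s|T<1$ gives $D\le\Phi(T)$.

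\textbf{Lower bound in \eqref{eq:dist}:} With $h=T/n$, set
\[
\dot y=D\prod_k\Big(1+\frac1{s_k}\frac d{dt}\Big)\Big(1+\frac1{\bar s_k}\frac d{dt}\Big)b_n .
\]
This real function is supported in $[0,T]$, has integral $D$ and satisfies \eqref{eq:R}. For $p\le r$, only derivatives of $b_n$ of order below $n$ occur in $y^{(p)}$. Hence \eqref{eq:bder} gives
\[
|y^{(p)}|\le D\Big(\frac{2n}T\Big)^p\prod_k\Big(1+\frac{2n}{|s_k|T}\Big)^2\le\frac{D\Lambda}{\Phi(T)}M_p .
\]
Every $D\le\Phi(T)/\Lambda$ is therefore attainable in time $T$.

\textbf{Growth \eqref{eq:grow}:} Let $y$ and $y_1$ be motions of durations $T$ and $\eta=\eps_1T$ that cover the largest possible distances. Consider
\[
\tfrac12\big(y(t)+y(t-\eta)+y_1(t)\big).
\]
At most two of the three terms are moving at any time, so this is a motion of duration $T+\eta$. It covers $\Delta(T)+\Delta(\eta)/2$. Finally, $\Delta(\eta)\ge\Phi(\eta)/\Lambda\ge\eps_1^n\Phi(T)/\Lambda\ge4\gamma\Delta(T)$.

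\section{Jerk segments with one negative section}
Let $m=r=1$ and $I=\R$, and scale so that $\omega_1=M_1=1$. Write $\delta=\delta_1$, $\sigma=-\delta+\ii$ and $\zeta(t)=1-e^{\sigma t}$. Put $T=D+2w$. Let the jerk be $-1$ on $[T-c-w,T-c]$ and $+1$ on the rest of $[0,T]$. After time reversal and conjugation, the requirements become
\begin{equation}\label{eq:one}
\zeta(T)=2e^{\sigma c}\zeta(w),\qquad0\le c\le T-w .
\end{equation}

First let $\delta>0$. Write $\zeta=\varrho e^{\ii\alpha}$ with $|\alpha|<\pi/2$, and set $\psi=\ln\varrho+\delta\alpha$. The equation in \eqref{eq:one} holds if
\[
c=\alpha(T)-\alpha(w),\qquad\psi(D+2w)-\psi(w)=\ln2 .
\]
Differentiation gives
\[
\dot\psi=\frac{(1+\delta^2)e^{-\delta t}\sin t}{\varrho^2},\quad
\dot\alpha=\frac12-\frac{\sinh\delta t-\delta\sin t}{2(\cosh\delta t-\cos t)} .
\]
The local maxima of $\psi$ lie at the odd multiples of $\pi$, where $\psi=\ln(1+e^{-\delta t})$. So $\psi\le\psi(\pi)$ everywhere, and
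\[
\psi(\pi)-\psi(\tfrac\pi2)\le\tfrac12\ln2+\delta e^{-\delta\pi/2}\le\tfrac12\ln2+\tfrac2{\pi e}<\ln2 .
\]
As $\psi(w)\to-\infty$ for $w\to0$, the intermediate value theorem provides a solution $w\in(0,\pi/2)$. From $\dot\alpha\le1/2$ one obtains $c\le T-w$.

Suppose that $c<0$. Then $\alpha(T)<\alpha(w)<0$ and $\varrho(T)>\varrho(w)$. The identity $\dot\zeta/\zeta=1/\int_0^te^{-\sigma x}dx$ shows that $\alpha$ increases on $(0,\pi]$ and $\varrho$ on $(0,\pi/2]$. Since $\alpha(T)<0$, the remainder $t$ of $T$ modulo $2\pi$ lies in $(0,\pi)$. The point $\zeta(T)$ lies on the segment from $\zeta(t)$ to $1$. Hence $\alpha(t)\le\alpha(T)$, and so $t<w$.

Thus $\zeta(T)$ belongs to the convex spiral sector with apex $1$ and arc $\zeta([0,w])$. The chord from $0$ to $\zeta(w)$ splits this sector into two parts. In the triangle with vertices $0,1,\zeta(w)$, the argument is at least $\alpha(w)$. In the convex hull of the arc, the modulus is at most $\varrho(w)$. Neither part can contain $\zeta(T)$, so $c\ge0$.

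For $\delta=0$, pass to a convergent subsequence of the bounded pairs $(w,c)$ as $\delta\to0$. This proves the existence claim of \cite[Conjecture~1]{AW1}.

\begin{proposition}
For one mode with any $\delta_1\ge0$, and with the intermediate acceleration unrestricted, there is a bang-bang jerk segment with at most one negative section and duration at most $a_{\max}/j_{\max}+\pi/\omega_1$.
\end{proposition}

\end{document}
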